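\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbq}{\mathfrak q}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\Lq}{L^{\bbq}}
\newcommand{\Hamil}{\mathbf H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cTs}{\mathcal T^\dag}
\newcommand{\av}[1]{\left[#1\right]_n}

\begin{document}

\title{On Finite Termination of the Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when Hamiltonian Monte Carlo reaches its target exactly after finitely many steps. For symplectic motions with bounded derivative, and for a class of auxiliary densities containing all positive log-concave ones, we show that the target must be an affine image of the auxiliary. The result is stable, with constants independent of the dimension and of the integration time, and it fails for motions that only preserve energy and volume. For the Gaussian auxiliary we also prove versions with no bound on the derivative.
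\end{abstract}

\noindent\textbf{Keywords:} Finite termination, symplectic rigidity, Hamiltonian Monte Carlo

\section{Introduction}

Hamiltonian Monte Carlo (HMC)~\cite{Duane} samples a target density $\bbf$ on $\bbQ=\Real^d$ with the help of an auxiliary density $\bbg$ on $\bbP=\Real^d$. A step attaches to the current point $q$ a momentum $p$ drawn from $\bbg$, applies a motion $H(q,p)=(Q,P)$ and keeps $Q$. The usual motion is the time $t$ map of the flow with energy $\Hamil=-\log(\bbf\cdot\bbg)$. Ghosh, Lu and Nowicki~\cite{GLNq,GLN2} study the algorithm through the operator
\begin{equation}\label{eq:T}
\cT h(q)=\int_\bbP (h\cdot\bbg)\circ H(q,p)\,dp .
\end{equation}
They assume that $H$ preserves energy and volume, that $Q(q,\bbP)=\bbQ$, and that $\cT$ is self-adjoint. They show that $\cT^nh$ converges to $\bbf\int h$ in $\Lq$, strongly for $2\le\bbq<\infty$ and weakly for $1<\bbq<2$, and that the norm drops at every step until the limit is reached. In this paper we ask whether it can be reached.

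There is a familiar example. For standard Gaussians $\bbf$ and $\bbg$ the flow is a rotation, and after a quarter turn $Q=p$ is an exact sample. This underlies the tuning of HMC in~\cite{OB}, and the Gaussian operator is computed in~\cite{LN}. In~\cite{Souveton} the independence of $Q$ from $q$ is the hypothesis of a theorem on learned potentials, again illustrated by the Gaussian. One may hope for other examples, since $t$ can be large and $\bbg$ can be adapted to the target, see e.g.~\cite{LFR}. Lower bounds such as~\cite{CV,LST} concern particular hard targets and do not decide this. We have not found a converse to the Gaussian example in the literature.

The assumptions of~\cite{GLNq} do allow other examples (Section~\ref{sec:ex}). What excludes them is the symplectic form, which the convergence proof never uses. We show that when the motion is symplectic with bounded derivative, an algorithm that terminates can produce only an affine image of the distribution supplied to it.

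\section{Results}

Let $\bbf$ and $\bbg$ be positive continuous probability densities and let $H$ be a $C^1$ diffeomorphism of $\bbQ\times\bbP$. We consider the following \textbf{properties of the motion}:
\begin{itemize}
\item \emph{invariance}: $H$ preserves $\bbf\cdot\bbg$ and the Lebesgue measure;
\item \emph{symplecticity}: $\sum dP_i\wedge dQ_i=\sum dp_i\wedge dq_i$;
\item \emph{bounded derivative}: $\Lambda=\sup\|DH\|<\infty$.
\end{itemize}
If $\log\bbf$ and $\log\bbg$ are $C^2$ with bounded Hessians, the Hamiltonian motion has all three for every $t$, the last by Gr\"onwall's inequality.

As in~\cite{GLNq}, the norm of $\Lq$ is given by $\|h\|_\bbq^\bbq=\int|h/\bbf|^\bbq\,\bbf$, the adjoint $\cTs$ is obtained by putting $H^{-1}$ in~\eqref{eq:T}, and $\cS=\cTs\cT$ replaces $\cT$ when $\cT$ is not self-adjoint. Fix $1<\bbq<\infty$. We say that the algorithm \textbf{terminates} if for every $h\in\Lq$ there is an $n=n(h)\ge1$ with $\cS^nh=\bbf\int h$. For self-adjoint $\cT$, in particular for the Hamiltonian motion with even $\bbg$, this says that every sequence $\cT^nh$ reaches $\bbf\int h$. An \emph{affine image} of $\bbg$ is the density of $Ap+c$, where $p$ has density $\bbg$ and the matrix $A$ is invertible.

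\begin{thm}\label{thm:main}
Assume the three properties, and assume that $1/\bbg$ is convex. If the algorithm terminates, then it does so in one step and $\bbf$ is an affine image of $\bbg$.

If moreover $1/\bbg$ is $C^2$ with positive definite Hessian and $\int\bbg\log^2\bbg<\infty$, then the motion exchanges position and momentum:
\begin{equation}\label{eq:swap}
H(q,p)=(Ap+c,\,-A^{-\top}q+c')
\end{equation}
for an invertible matrix $A$ and vectors $c,c'$.
\end{thm}

The first part is the case $a=b=1$ of a quantitative statement.

\begin{thm}\label{thm:stable}
Assume the three properties, and assume that $1/\bbg$ is convex. Suppose that for some $0<a\le b<\infty$ we have $a\bbf\le\cT h\le b\bbf$ for every probability density $h$. Then $\bbg$ has an affine image $\hat\bbg$ with
\[
\hat\bbg\ge a\bbf,\qquad\text{and hence}\qquad \int|\bbf-\hat\bbg|\le2(1-a).
\]
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:stable}]
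The two bounds pass to the law of $Q$ given $q$, and termination gives them with $a=b=1$ (Lemma~\ref{lem:kernel}). The upper bound makes $\partial_pQ$ invertible everywhere (Lemma~\ref{lem:caustic}). Averaging over large balls in $\bbQ$ then turns the lower bound into $\hat\bbg\ge a\bbf$ (Proposition~\ref{prop:average}). It follows that $\int|\bbf-\hat\bbg|=2\int(\bbf-\hat\bbg)_+\le2(1-a)$. Formula~\eqref{eq:swap} is Proposition~\ref{prop:swap}.
\end{proof}

For the standard algorithm the bound on the derivative can be replaced by other conditions. None of them requires convexity of the potential or restricts $t$.

\begin{thm}\label{thm:gauss}
Let $\bbg$ be the standard Gaussian, let $U=-\log\bbf$ be $C^2$ and bounded below, and let $H$ be the Hamiltonian motion for a time $t>0$. Assume at least one of the following:
\begin{itemize}
\item[(a)] the Hessian of $U$ is bounded;
\item[(b)] $p\mapsto Q(q,p)$ is a bijection of $\bbP$ onto $\bbQ$ for every $q$;
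\item[(c)] $\Delta U(q)\to+\infty$ as $|q|\to\infty$;
\item[(d)] $d=1$.
\end{itemize}
Then the algorithm terminates if and only if $U(q)=\frac12|\Omega(q-q_*)|^2+\mathrm{const}$, where $\Omega$ is symmetric positive definite and its eigenvalues are odd multiples of $\pi/(2t)$.
\end{thm}

\begin{proof}
Suppose that the algorithm terminates. Then $U$ is a quadratic polynomial, by Theorem~\ref{thm:main} in case (a) and by Proposition~\ref{prop:quadratic} in case (b). Case (c) cannot occur (Proposition~\ref{prop:light}). In case (d), Lemmata~\ref{lem:kernel} and~\ref{lem:caustic} show that $p\mapsto Q$ is strictly monotone and that its range is an interval of full measure, so (b) holds.

A quadratic $U$ with $e^{-U}$ integrable has a positive definite Hessian $\Omega^2$ and a minimum $q_*$. Its motion satisfies $Q-q_*=\cos(t\Omega)(q-q_*)+\Omega^{-1}\sin(t\Omega)p$. The law of $Q$ is $\bbf$ for every $q$ exactly when $\cos(t\Omega)=0$, and Lemma~\ref{lem:kernel} gives both implications.
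\end{proof}

\begin{rem}\
\begin{itemize}
\item The function $1/\bbg$ is convex for every positive log-concave $\bbg$ and for the multivariate Student densities. No symmetry of $\bbg$ is needed.
\item The bound in Theorem~\ref{thm:stable} does not involve $b$, $\Lambda$ or $d$, and the order $1-a$ is optimal (Section~\ref{sec:ex}). It says that rejection sampling from $\hat\bbg$ can be run with acceptance rate $a$. Likewise the independence Metropolis sampler with proposal $\hat\bbg$ is minorized by $a\bbf$, see~\cite{MT}. So a uniformly accurate step of HMC is matched by a method that uses no dynamics.
\item Lemma~\ref{lem:caustic} and Proposition~\ref{prop:average} do not use invariance. Under bounded Hessians they therefore apply to any number of leapfrog steps of any sizes. If $1/\bbg$ is convex and the proposal has a positive continuous density that does not depend on $q$, that density is an affine image of $\bbg$.
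\item We do not know whether Theorem~\ref{thm:gauss} holds when all of (a)--(d) fail, or whether the flow of a non-quadratic energy $\Hamil$ can have the form~\eqref{eq:swap}. Integration times that change from step to step are not treated.
\end{itemize}
\end{rem}

\section{The operator $\cT$ and the generating function}

Let $\mu_q$ be the law of $Q(q,p)$ when $p$ has density $\bbg$. We identify a density with its measure, and write $C_c$ for the continuous functions of compact support. The following facts from~\cite[Sections 3 and 4]{GLNq} use only invariance: $\cT$ and $\cTs$ are contractions of $\Lq$ that fix $\bbf$, they are adjoint to each other in $L^2$, and
\begin{equation}\label{eq:avg}
\cT h(q)=\bbf(q)\int\frac h\bbf\,d\mu_q .
\end{equation}

\begin{lem}\label{lem:kernel}
Assume invariance.
\begin{itemize}
\item[(i)] If $a\bbf\le\cT h\le b\bbf$ for all probability densities $h\in C_c$, then $a\bbf\le\mu_q\le b\bbf$ for every $q$.
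\item[(ii)] The algorithm terminates if and only if $\mu_q=\bbf$ for every $q$. In that case $\cT h=\bbf\int h$ for all $h$.
\end{itemize}
\end{lem}
\begin{proof}
(i): For $h\in C_c$ the right side of~\eqref{eq:avg} is continuous, so the inequalities hold at every $q$. Every nonnegative function in $C_c$ is a multiple of some such $h/\bbf$.

(ii): Suppose that the algorithm terminates. For $h\in C_c$ the function $k=h-\bbf\int h$ is in $L^2$ and $\cS^nk=0$ for some $n$. Since $\cS=\cTs\cT$ is self-adjoint, $\ker\cS^n=\ker\cS=\ker\cT$. Thus $\cT h=\bbf\int h$, and (i) applies with $a=b=1$. The converse and the last claim follow from~\eqref{eq:avg}.
\end{proof}

\begin{lem}\label{lem:caustic}\
\begin{itemize}
\item[(i)] If $\mu_q\le b\bbf$ for every $q$, then $\det\partial_pQ$ never vanishes.
\item[(ii)] If $a>0$ and $\mu_q\ge a\bbf$ for every $q$, there is an $r$ such that for every $q$ some $p$ with $|p|\le r$ has $|Q(q,p)|\le1$.
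\end{itemize}
\end{lem}
\begin{proof}
(i): For a closed ball $B\subset\bbP$ the area formula gives
\[
\int_B\bbg\le\mu_q(Q(q,B))\le b\int_{Q(q,B)}\bbf\le b\int_B\bbf(Q)\,|\det\partial_pQ|\,dp .
\]
Shrinking $B$ to a point we get $0<\bbg(p)\le b\,\bbf(Q)\,|\det\partial_pQ|$.

(ii): Choose $r$ with $\int_{|p|>r}\bbg<a\int_{|Q|\le1}\bbf$.
\end{proof}

The next Lemma is the classical construction of a generating function.

\begin{lem}\label{lem:W}
Let $H$ be symplectic. Assume that $\det\partial_pQ$ never vanishes and that $p\mapsto Q(q,p)$ is a bijection for every $q$. Then $(q,Q)$ are global $C^1$ coordinates on $\bbQ\times\bbP$, and there is a $W\in C^2(\Real^{2d})$ with
\begin{equation}\label{eq:W}
p(q,Q)=-\nabla_qW,\qquad P(q,Q)=\nabla_QW .
\end{equation}
The measure $\mu_q$ has the continuous density
\begin{equation}\label{eq:density}
Q\mapsto\bbg(p(q,Q))\,|\det\partial_qP(q,Q)| .
\end{equation}
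\end{lem}
\begin{proof}
The map $(q,p)\mapsto(q,Q)$ is a bijective local diffeomorphism. In the new coordinates the form $P\cdot dQ-p\cdot dq$ has $C^1$ coefficients and is closed by symplecticity, so it equals some $dW$. A change of variables gives the density $\bbg(p)\,|\det\partial_Qp|$, and $\partial_Qp=-(\partial_qP)^\top$ by~\eqref{eq:W}.
\end{proof}

\section{Symplectic motions with bounded derivative}

In this section $H$ is symplectic with bounded derivative, $\det\partial_pQ$ never vanishes, and $\mu_q\ge a\bbf$ for every $q$, with $a>0$. A symplectic matrix has the same norm as its inverse, so both $H$ and $H^{-1}$ are $\Lambda$-Lipschitz.

We use two classical theorems, see~\cite{Deimling}. By Borsuk's theorem, a continuous odd map from a closed ball centered at $0\in\Real^d$ to $\Real^d$, with no zero on the boundary, has odd degree at $0$. By Hadamard's theorem, a proper local diffeomorphism of $\Real^d$ is a diffeomorphism.

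Write $H(q,0)=(X(q),Y(q))$. Lemma~\ref{lem:caustic}(ii) gives $|X|\le C:=1+\Lambda r$. Consequently
\begin{equation}\label{eq:Y}
|q-q'|/\Lambda-2C\le|Y(q)-Y(q')|\le\Lambda|q-q'| .
\end{equation}

\begin{lem}\label{lem:proper}
Whenever $H(q,p)=(Q,P)$ we have
\begin{equation}\label{eq:bounds}
|p|\le\Lambda(|Q|+C),\qquad |P-Y(q)|\le\Lambda^2(|Q|+C).
\end{equation}
In particular $p\mapsto Q(q,p)$ is a bijection for every $q$, and Lemma~\ref{lem:W} applies.
\end{lem}
\begin{proof}
We first show that $Y$ is onto. For $0\le s\le1$ put $F_s(q)=Y(q)-Y(-sq)$. On the sphere $|q|=\rho$ we have $|F_s|\ge\rho/\Lambda-2C$ by~\eqref{eq:Y}. The map $F_1$ is odd. By Borsuk's theorem and homotopy invariance, $F_0=Y-Y(0)$ has odd degree on the ball $|q|\le\rho$ at every $y$ with $|y|<\rho/\Lambda-2C$. As $\rho$ is arbitrary, $Y$ is onto.

Now choose $q'$ with $Y(q')=P$. Then
\[
|p|\le|(q,p)-(q',0)|\le\Lambda\,|(Q,P)-(X(q'),P)|\le\Lambda(|Q|+C),
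\]
and $|P-Y(q)|\le\Lambda|p|$. The first bound makes $p\mapsto Q(q,p)$ proper, so Hadamard's theorem applies.
\end{proof}

The following rescaling argument is standard for Lipschitz maps.

\begin{lem}\label{lem:balls}
There are an invertible matrix $M$, vectors $y_n$ and closed balls $B_n\subset\bbQ$ of radii $r_n\to\infty$ such that $\sup_{q\in B_n}|Y(q)-y_n-Mq|=o(r_n)$.
\end{lem}
\begin{proof}
Along a subsequence the maps $Y_j(q)=Y(jq)/j$ converge locally uniformly to a map $Y_\infty$, which is bi-Lipschitz by~\eqref{eq:Y}. By Rademacher's theorem it has a derivative $M$ at some point $x$, and $M$ is invertible. Given $n$, choose a closed ball $B$ centered at $x$, of radius $\rho$, on which $|Y_\infty(q)-Y_\infty(x)-M(q-x)|\le\rho/n$. Then choose $j$ with $j\rho\ge n$ and $|Y_j-Y_\infty|\le\rho/n$ on $B$. For $B_n=jB$ and $y_n=j(Y_\infty(x)-Mx)$ the supremum is at most $2r_n/n$.
\end{proof}

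\begin{prop}\label{prop:average}
If $1/\bbg$ is convex, there is a $p_0\in\bbP$ such that for all $Q$
\[
a\,\bbf(Q)\le|\det M|\;\bbg(p_0-M^\top Q).
\]
The right side is an affine image of $\bbg$.
\end{prop}
\begin{proof}
We work in the coordinates $(q,Q)$ and write $\av{\,\cdot\,}$ for the Lebesgue average over $q\in B_n$. By~\eqref{eq:bounds} the function $p(\cdot,0)$ is bounded, so after passing to a subsequence $\av{p(\cdot,0)}\to p_0$. Now fix $Q$.

The map $q\mapsto P(q,Q)$ is injective, because $H$ is. By~\eqref{eq:bounds} and Lemma~\ref{lem:balls} it sends $B_n$ into an $o(r_n)$-neighborhood of the ellipsoid $y_n+MB_n$. Comparing volumes,
\begin{equation}\label{eq:avdet}
\limsup_n\av{|\det\partial_qP(\cdot,Q)|}\le|\det M| .
\end{equation}

Next consider
\begin{align*}
w_n(q)&=W(q,Q)-W(q,0)-(y_n+Mq)\cdot Q\\
&=\int_0^1\bigl(P(q,sQ)-y_n-Mq\bigr)\cdot Q\,ds .
\end{align*}
The same two estimates give $\sup_{B_n}|w_n|=o(r_n)$. By the divergence theorem $|\av{\nabla w_n}|\le(d/r_n)\sup_{B_n}|w_n|\to0$. Since $\nabla w_n=p(\cdot,0)-p(\cdot,Q)-M^\top Q$, we obtain
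\begin{equation}\label{eq:avp}
\av{p(\cdot,Q)}\to p_0-M^\top Q .
\end{equation}

By~\eqref{eq:density} and continuity, $a\bbf(Q)\le\bbg(p(q,Q))\,|\det\partial_qP(q,Q)|$ for every $q$. Jensen's inequality for $1/\bbg$ now yields
\[
\frac{a\bbf(Q)}{\bbg\bigl(\av{p(\cdot,Q)}\bigr)}\le\av{\frac{a\bbf(Q)}{\bbg(p(\cdot,Q))}}\le\av{|\det\partial_qP(\cdot,Q)|}.
\]
Let $n\to\infty$ and use~\eqref{eq:avdet} and~\eqref{eq:avp}.
\end{proof}

To identify the motion we need a known Liouville property of eikonal equations, compare~\cite{CC}. We include the short proof by characteristics.

\begin{lem}\label{lem:eikonal}
Let $G,u\in C^2(\Real^d)$, with $\nabla^2G$ positive definite everywhere. If $G(\nabla u)$ is constant, then $\nabla u$ is constant.
\end{lem}
\begin{proof}
Put $Z=\nabla G(\nabla u)$. Differentiation gives $\nabla^2u\,Z=0$, so $\nabla u$ and $Z$ are constant along the integral curves of $Z$. These are therefore lines, and $\nabla u(x+sZ(x))=\nabla u(x)$ for all real $s$. Differentiating in $x$,
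\[
\nabla^2u(x+sZ(x))\,(I+sN)=\nabla^2u(x),\qquad N=\nabla^2G(\nabla u(x))\,\nabla^2u(x).
\]
The matrix $N$ is similar to a symmetric one. If $N\ne0$, then $Nv=\lambda v$ for some real $\lambda\ne0$ and $v\ne0$. Taking $s=-1/\lambda$ gives $\nabla^2u(x)v=0$, hence $Nv=0$, a contradiction. So $N=0$ and $\nabla^2u(x)=0$.
\end{proof}

The next proof compares the variances of the two energies, as is done for diagnostic purposes in~\cite{Betancourt}.

\begin{prop}\label{prop:swap}
Under all the assumptions of Theorem~\ref{thm:main}, if the algorithm terminates then $H$ has the form~\eqref{eq:swap}.
\end{prop}
\begin{proof}
Let $U=-\log\bbf$ and $K=-\log\bbg$, and let $(q,p)$ have density $\bbf\cdot\bbg$. By Proposition~\ref{prop:average} with $a=1$, $\bbf$ is an affine image of $\bbg$. Hence $U(q)$ and $K(p)$ have the same finite variance $\sigma^2$. Each of $(q,p)$, $(Q,P)$ and $(q,Q)$ is a pair of independent variables, the second by invariance and the third because $\mu_q=\bbf$. The energy $\Hamil=U(q)+K(p)=U(Q)+K(P)$ thus has variance $2\sigma^2$, and covariance $\sigma^2$ with each of $U(q)$ and $U(Q)$. So
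\[
\Hamil-U(q)-U(Q)=K(p)-U(Q)=K(P)-U(q)
\]
has variance $2\sigma^2+\sigma^2+\sigma^2-2\sigma^2-2\sigma^2=0$. By continuity it is constant everywhere.

Apply Lemma~\ref{lem:eikonal} with $G=1/\bbg=e^K$ to $-W(\cdot,Q)$ and to $W(q,\cdot)$. We find that $p$ depends only on $Q$ and that $P$ depends only on $q$. The two sides of $\partial_Qp=-(\partial_qP)^\top$ then depend on different variables, so they equal a constant matrix $A^{-1}$. This is~\eqref{eq:swap}.
\end{proof}

\section{Limits at infinity for the Gaussian auxiliary}

In this section $\bbg$, $U$ and $H$ are as in Theorem~\ref{thm:gauss}, and the algorithm terminates. Thus $\mu_q=\bbf$ for every $q$ and $\det\partial_pQ$ never vanishes. No bound on $DH$ is assumed.

Put $R=\sqrt{2(U-\inf U)}$. On the orbit $(q_s,p_s)$ of $(q,p)$ the speed is at most $|p|+R(q)$, so the flow is complete. It is $C^1$, symplectic and invariant. Lemma~\ref{lem:caustic}(ii) and the bound on the speed give
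\begin{equation}\label{eq:growth}
|q|\le1+t\,(r+R(q)).
\end{equation}
In particular $R\to\infty$ at infinity, and $U$ grows at least quadratically.

\begin{prop}\label{prop:light}
$\Delta U$ does not tend to $+\infty$ at infinity.
\end{prop}
\begin{proof}
Consider the second variation of the action along an orbit,
\[
I(\eta)=\int_0^t\bigl(|\dot\eta|^2-\eta\cdot\nabla^2U(q_s)\,\eta\bigr)\,ds,\qquad\eta\in H^1_0((0,t),\Real^d).
\]
It is represented by the identity minus a compact self-adjoint operator, which depends on $(q,p)$ continuously in norm. Its kernel consists of the solutions of $\ddot\eta=-\nabla^2U(q_s)\eta$ that vanish at $0$ and $t$. For these $0=\eta(t)=\partial_pQ\,\dot\eta(0)$, so the kernel is trivial. The index of $I$ is therefore finite and locally constant, hence equal to the same number $N$ on all orbits.

Suppose that $\Delta U\to+\infty$. By~\eqref{eq:growth} there are invariant probabilities proportional to $e^{-\Hamil/n}$. Since $\int e^{-U/n}\to\infty$, the probability that $q$ lies in a given compact set tends to $0$ as $n\to\infty$. By Fubini's theorem some orbits spend an arbitrarily small part of $[0,t]$ in that set.

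Fix nonzero $\chi_0,\dots,\chi_N\in C^1_c(0,t)$ with disjoint supports. As $\Delta U$ is bounded below and tends to $+\infty$, there is an orbit with $\int\chi_j^2\,\Delta U(q_s)\,ds>d\int\dot\chi_j^2\,ds$ for all $j$. With $e_1,\dots,e_d$ the standard basis, this says $\sum_iI(\chi_je_i)<0$. So for every $j$ one of the fields $\chi_je_i$ has $I<0$. The supports being disjoint, the index is at least $N+1$, a contradiction.
\end{proof}

From now on assume (b), so that Lemma~\ref{lem:W} provides $W$. Let $\cL=\Delta-\nabla U\cdot\nabla$ be the Langevin generator, which is symmetric with respect to $\bbf$.

\begin{lem}[Properties of $W$]\label{lem:eqs}
For every $q$, the vector $\nabla_qW(q,Q)$ is standard Gaussian when $Q$ has density $\bbf$. Moreover
\begin{eqnarray}
\label{eq:energy}
|\nabla_QW|^2&=&R(q)^2-R(Q)^2+|\nabla_qW|^2,\\
\label{eq:commute}
\cL_qW&=&\cL_QW .
\end{eqnarray}
\end{lem}
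\begin{proof}
The first claim restates $\mu_q=\bbf$, and~\eqref{eq:energy} is conservation of energy.

\eqref{eq:commute}: The flow commutes with $H$. In the coordinates $(q,Q)$ it is thus generated by the $C^1$ field $(p,P)=(-\nabla_qW,\nabla_QW)$. Its invariant measure $\bbf\cdot\bbg$ has density $\bbf(q)\bbf(Q)$ in these coordinates. The product of this density and the field has zero divergence, which is~\eqref{eq:commute}.
\end{proof}

We say that a sequence $q_n\to\infty$ has \emph{direction} $e$, a unit vector, if
\[
u_n(Q):=\frac{W(q_n,Q)-W(q_n,0)}{R(q_n)}\to e\cdot Q\quad\text{locally uniformly in }Q.
\]

\begin{lem}\label{lem:direction}
Every sequence $q_n\to\infty$ has a subsequence with a direction.
\end{lem}
\begin{proof}
By~\eqref{eq:energy}, $|\nabla u_n|\le1+|\nabla_qW(q_n,\cdot)|/R(q_n)$. The last term tends to $0$ in $L^{2d}_{\rm loc}$, because its numerator is the length of a standard Gaussian vector under $\bbf$ and $\bbf$ is locally bounded away from $0$. By Morrey's inequality and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $u$ with $u(0)=0$. The gradients converge weakly in $L^{2d}_{\rm loc}$, so $u$ is $1$-Lipschitz.

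Again by~\eqref{eq:energy}, $|\nabla u_n(Q)|^2\ge1-R(Q)^2/R(q_n)^2$ at every point. Fix $\rho>0$ and $0<\theta<1$. For large $n$ we have $|\nabla u_n|>\theta$ on the ball $|Q|\le\rho$, so neither of the functions $\pm u_n(Q)-\theta|Q|$ has an interior maximum there. Both vanish at $0$, whence $\max_{|Q|=\rho}(\pm u_n)\ge\theta\rho$. Letting $n\to\infty$ and $\theta\to1$, we see that $u$ takes the values $\rho$ and $-\rho$ on the sphere $|Q|=\rho$.

We conclude by the usual comparison with Busemann functions. The two points are at distance at least $2\rho$, so they are $\pm\rho e_\rho$ for a unit vector $e_\rho$, and
\[
\rho-|Q-\rho e_\rho|\le u(Q)\le|Q+\rho e_\rho|-\rho .
\]
Along a sequence $\rho\to\infty$ with $e_\rho\to e$, both sides tend to $e\cdot Q$.
\end{proof}

Let $E\ne\{0\}$ be the linear span of all directions. The proof of the next Lemma uses a quadratic penalization, as in the theory of viscosity solutions~\cite{CIL}.

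\begin{lem}\label{lem:affine}
For every $e\in E$ there are $c\in\Real$ and $e'\in E$ with $\partial_eU(Q)=c+e'\cdot Q$.
\end{lem}
\begin{proof}
For $\psi\in C_c$ with $\int\psi\bbf=0$ define
\[
v_\psi(q)=\int W(q,Q)\,\psi(Q)\,\bbf(Q)\,dQ,\qquad m(\psi)=\int Q\,\psi(Q)\,\bbf(Q)\,dQ .
\]
The function $v_\psi$ is $C^2$, and its gradient is bounded by the first claim of Lemma~\ref{lem:eqs}. If $\psi$ is $C^2$, then $\cL\psi$ is again admissible, and~\eqref{eq:commute} with an integration by parts gives $\cL v_\psi=v_{\cL\psi}$. Along a sequence with direction $e$,
\begin{equation}\label{eq:vlimit}
v_\psi(q_n)/R(q_n)\to e\cdot m(\psi).
\end{equation}

Choose admissible $\psi_i\in C_c^2$ with $m(\psi_i)=e_i$, and put $V=(v_{\psi_1},\dots,v_{\psi_d})$. Lemma~\ref{lem:direction} and~\eqref{eq:vlimit} show that, as $q\to\infty$,
\begin{equation}\label{eq:V}
|V|/R\to1,\qquad v_\psi=m(\psi)\cdot V+o(R),\qquad\cL V=O(R).
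\end{equation}

By linearity it suffices to treat the case where $e$ is the direction of a sequence $q_n$. Write $R_n=R(q_n)$, so that $V(q_n)/R_n\to e$. Take an admissible $\psi\in C_c^2$ with $m(\psi)\perp E$. By Lemma~\ref{lem:direction} and~\eqref{eq:vlimit}, $v=v_\psi$ is $o(R)$. So for every $\epsilon>0$ there is a $C_\epsilon$ with $|v|\le\epsilon|V|+C_\epsilon$. The function
\[
\Phi_n=R_nv-|V-V(q_n)|^2
\]
therefore tends to $-\infty$ at infinity and attains its maximum at some $q_n'$. Put $\delta_n=|V(q_n')-V(q_n)|$. From $\Phi_n(q_n')\ge\Phi_n(q_n)$ we get
\[
\delta_n^2\le R_n\bigl(\epsilon\delta_n+2\epsilon|V(q_n)|+2C_\epsilon\bigr),
\]
and $\delta_n=o(R_n)$ since $\epsilon$ is arbitrary. Hence $V(q_n')/R_n\to e$, which implies $q_n'\to\infty$ and $R(q_n')/R_n\to1$.

At the maximum $\cL\Phi_n\le0$, so by~\eqref{eq:V}
\[
R_n\,v_{\cL\psi}(q_n')\le2\sum_i|\nabla v_{\psi_i}(q_n')|^2+2\delta_n|\cL V(q_n')|=o(R_n^2).
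\]
Dividing by $R_n^2$ and using~\eqref{eq:V} once more, we obtain $e\cdot m(\cL\psi)\le0$. The same holds for $-\psi$. Thus
\[
0=e\cdot m(\cL\psi)=\int\psi\,\cL(e\cdot Q)\,\bbf=-\int\psi\,\partial_eU\,\bbf .
\]
So the functional $\psi\mapsto\int\psi\,\partial_eU\,\bbf$ on $C_c^2$ vanishes on the common kernel of $\int\psi\bbf$ and of the $e'\cdot m(\psi)$, with $e'$ in a basis of $E$. It is a linear combination of these, which is the claim.
\end{proof}

\begin{prop}\label{prop:quadratic}
Under (b), $U$ is a quadratic polynomial.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:affine}, $U(x+y)=U_0(x)+U(y)$ for $x\in E$ and $y\in E^\perp$, with $U_0$ a quadratic polynomial. It remains to show that $E^\perp=\{0\}$.

The flow is the product of a flow over $E$ and a flow over $E^\perp$, and (b) holds for each factor. Hence the $E$-component of $P(q,Q)$ is a continuous function of the $E$-components of $q$ and $Q$. If $E^\perp\ne\{0\}$, take a sequence $q_n\to\infty$ in $E^\perp$ with a direction $e$. The $E$-component of $\nabla u_n=P(q_n,\cdot)/R(q_n)$ tends to $0$ locally uniformly, so $e\perp E$. But $e$ is a unit vector of $E$, a contradiction.
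\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{The exchange occurs.}
Let $\bbg$ be even, let $A$ be symmetric and invertible, and let $\bbf$ be the density of $Ap+c$. Then $H(q,p)=(Ap+c,-A^{-1}(q-c))$ has the three properties and $\mu_q=\bbf$. For a rotation invariant $\bbg$, polar decomposition shows that every affine image arises in this way.

\paragraph{Symplecticity is needed.}
Let $d\ge2$ and let $\bbg$ be the standard Gaussian. Take a smooth volume preserving diffeomorphism $\phi$ of $\Real^d$ that is the identity outside a ball and does not preserve $|p|$. Put
\[
\bbf=\bbg\circ\phi^{-1},\qquad H(q,p)=(\phi(p),-\phi^{-1}(q)).
\]
This motion is invariant, has bounded derivative and satisfies $Q(q,\bbP)=\bbQ$. Its operator is $\cT h=\bbf\int h$, which is self-adjoint. So every assumption of~\cite{GLNq} holds and the algorithm terminates. Yet $\bbf$ is not Gaussian, since it agrees with $\bbg$ outside a ball but not everywhere. If $\phi$ is $C^2$-close to the identity, $\bbf$ is even strongly log-concave.

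\paragraph{The order $1-a$ is optimal.}
Let $\bbg$ be the standard Gaussian, $t=\pi/2$, and $U=|q|^2/2+\epsilon\varphi+\mathrm{const}$ with $0\ne\varphi\in C_c^2$ and $\epsilon>0$ small. The orbits satisfy
\[
q_s=q\cos s+p\sin s-\epsilon\int_0^s\sin(s-\tau)\,\nabla\varphi(q_\tau)\,d\tau .
\]
The point $q_s$ meets the support of $\varphi$ only while $q\cos s+p\sin s$ lies in a fixed ball. Projecting on the direction of $p$ shows that this lasts for a time $O(1/(1+|p|))$. Hence $Q-p=O(\epsilon/(1+|p|))$, and Gr\"onwall's inequality gives $\partial_pQ=I+O(\epsilon)$, both uniformly in $(q,p)$. So $p\mapsto Q$ is a diffeomorphism and $\mu_q$ has the density $\bbg(p)/\det\partial_pQ=(1+O(\epsilon))\,\bbf(Q)$. Theorem~\ref{thm:stable} thus applies with $1-a=O(\epsilon)$.

On the other hand, the Gaussians form a finite dimensional submanifold of the space of integrable functions. Its tangent vectors at $\bbg$ are quadratic polynomials times $\bbg$. The derivative of $\bbf$ at $\epsilon=0$ is $(\int\varphi\bbg-\varphi)\bbg$, which is not of this form. So $\int|\bbf-\hat\bbg|\ge c\,\epsilon$ for every Gaussian $\hat\bbg$, with $c>0$ independent of small $\epsilon$.

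\end{document}
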